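\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Rad}{\mathscr{R}}
\newcommand{\Sch}{\mathscr{S}}
\newcommand{\RBV}{\mathscr{R}\mathrm{BV}^2}
\newcommand{\RTV}{\mathscr{R}\mathrm{TV}^2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Why Do Finite Networks Suffice?\\
A Short Proof of the Representer Theorem for Deep ReLU Networks}
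\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parhi and Nowak proved that regularized data fitting over compositions of
functions of second-order Radon-domain bounded variation is solved by a deep
ReLU network of explicitly bounded width. We give a short proof of their
theorem, with the same width bound, starting from the definition of the
Radon-domain seminorm. One explicit test function shows that a combination of
point evaluations that annihilates affine functions is controlled by its values
on single neurons. The rest is convexity in $\R^N$ and the extraction of a
convergent subsequence of finitely many parameters. The proof needs no integral
representation, predual, weak$^*$ compactness, or earlier representer theorem.
\end{abstract}

\section{Introduction}

Finitely many samples do not determine a function, so learning from data is
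commonly posed as the minimization of a loss plus a penalty over a function
space. A \emph{representer theorem} asserts that such a problem has a solution
described by finitely many parameters. For Hilbert norms that solution is a
kernel expansion~\cite{KW}. For the second-order total variation in the Radon
domain, introduced in~\cite{OWSS}, it is a network with one hidden layer of
rectified linear units (ReLUs)~\cite{PN21}.

Parhi and Nowak~\cite[Theorem~3.2]{PN22} carried this result to deep networks.
They fit $N$ data by a composition of maps $\R^{d_{\ell-1}}\to\R^{d_\ell}$,
penalize the sum of the Radon-domain norms of these maps, and obtain a minimizer
whose $\ell$th map is a ReLU layer with a skip connection and at most $Nd_\ell$
neurons. Their argument rests on a structure theory for the underlying space
$\RBV(\R^d)$. However, the loss sees each layer at only $N$ points. This paper
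shows that the values at those points can be controlled directly, so that the
structure theory is unnecessary.

\subsection{Contributions}
We prove the theorem of~\cite{PN22} in three steps.
\begin{enumerate}
\item We insert an explicit test function into the definition of the seminorm
$\RTV$. For every finite combination $\nu$ of point evaluations that vanishes on
affine functions, this gives the \emph{sampling inequality}
\[
  |\nu(f)|\le \RTV(f)\,\sup_{\text{neurons } r}|\nu(r)|.
\]
\item By this inequality, no hyperplane in $\R^N$ separates the samples of $f$
from those of finite networks of no greater cost. Hence $N$ neurons and an
affine function reproduce the samples of $f$ at no greater cost.
\item We make this replacement in every layer of every competitor, and only then
minimize. Finitely many parameters remain, so existence is elementary.
\end{enumerate}
The only facts we need about the Radon transform are classical: it maps
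$C_c^\infty$ into $C_c^\infty$, and it is inverted by filtered backprojection.
We prove the required form of the inversion formula in an appendix.

\subsection{Comparison with the original proof}
The proof in~\cite{PN22} imports from~\cite{PN21} the null space of $\RTV$, a
right inverse of the associated operator, the resulting isomorphism with a space
of measures, and a shallow representer theorem, which itself draws
on~\cite{BC}. It then places point evaluations in the predual and applies an
abstract existence theorem~\cite{U21} to obtain scalar and vector-valued
representer theorems. Finally, it uses a Lipschitz bound and the Banach--Alaoglu
theorem to find a minimizer of the deep problem. We invoke none of these
results. In particular, we never represent a function by a measure or put a
topology on $\RBV(\R^d)$.

\subsection{Related work}
Bartolucci, De Vito, Rosasco, and Vigogna~\cite{BDRV23} simplified the shallow
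theory by defining the space through measures and applying~\cite{BC}. They
recover the Radon description from an inversion theory for Lizorkin
distributions. Their deep theorem~\cite{BDRV24} uses weak$^*$ compactness, a
joint continuity lemma for compositions, and~\cite{BC} in each layer.
Representer theorems for related deep spaces appear in~\cite{SPLN,PN26,NN}.
Ongie and Parhi~\cite{OP} define a cost on functions as the weak$^*$ lower
semicontinuous envelope of a parametric cost, and transfer minimizers between
the parametric and function-space problems. Our third step is an elementary
transfer of this kind.

When a space is \emph{defined} by measures or by limits of networks, it is well
known that Carath\'eodory's theorem produces finite
networks~\cite{RSSZ,Bach,Boyer}. To apply that argument to a space defined by
the Radon transform, one first needs a theorem identifying the two, such as
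\cite[Theorem~1]{OWSS} or \cite[Theorem~22]{PN21}. The sampling inequality is a
consequence of those theorems. What is new here, to our knowledge, is its direct
proof and its use in their place.

Several other ingredients are borrowed. The corrected neurons of
Section~\ref{sec:shallow} are the kernels $g_\phi$ of~\cite{PN21,PN22}, and
their vanishing for large biases is observed in \cite[Appendix~A]{PN22}. Our
test function is a mollified combination of these kernels. Replacing each layer
by one that agrees with it on the propagated data is the device
of~\cite{U19,PN22}. Bounding a variation norm by a separation argument goes back
at least to~\cite{KSH}.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the space and treats a single scalar-valued
layer. Section~\ref{sec:deep} proves the representer theorem, and
Section~\ref{sec:training} deduces its consequence for training.
Appendix~\ref{app:inversion} proves the inversion formula.

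\section{Preliminaries}\label{sec:prelim}

Let $Z=\Sph\times\R$, and let $\Sch(Z)$ be the space of smooth functions on $Z$
that decay rapidly together with all their derivatives. A function $\psi$ on $Z$
is \emph{even} if $\psi(-w,-t)=\psi(w,t)$. With $\rho(t)=\max\{0,t\}$, a
\emph{neuron} is a function
\[
  r_{w,b}(x)=\rho(w^\T x-b),\qquad (w,b)\in Z.
\]
The Radon transform $\Rad\phi(w,t)$ is the integral of $\phi$ over the
hyperplane $\{x:w^\T x=t\}$. Its adjoint is
$\Rad^*\psi(x)=\int_{\Sph}\psi(w,w^\T x)\dd\sigma(w)$, where $\sigma$ is surface
measure (counting measure if $d=1$). Let $\Lambda^{d-1}$ be the Fourier
multiplier $|\omega|^{d-1}$ in the variable $t$, and let
$c_d^{-1}=2(2\pi)^{d-1}$.

Suppose that $f:\R^d\to\R$ is measurable and that $f(x)/(1+\norm{x}_2)$ is
essentially bounded. The seminorm $\RTV(f)$ of~\cite{PN22} is the total
variation norm of the distribution $c_d\,\partial_t^2\Lambda^{d-1}\Rad f$.
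Written out with test functions, as in \cite[Definition~1]{OWSS}, it is
\begin{equation}\label{eq:RTV}
  \RTV(f)=\sup\Big\{\int_{\R^d} f\,Q\psi\dd x \;:\;
  \psi\in\Sch(Z)\text{ even},\ \norm{\psi}_\infty\le1\Big\},
\end{equation}
where $Q=c_d\,\Rad^*\Lambda^{d-1}\partial_t^2$ is the transposed operator. Odd
test functions are omitted because $Q$ annihilates them. The space $\RBV(\R^d)$
consists of the $f$ for which \eqref{eq:RTV} is finite. Its norm is
\begin{equation}\label{eq:norm}
  \norm{f}=\RTV(f)+|f(0)|+\sum_{j=1}^d|f(e_j)-f(0)|,
\end{equation}
where $e_1,\dots,e_d$ is the standard basis. Point values refer to the
continuous representative of $f$, whose existence is part of
Lemma~\ref{lem:sampling}. The space $\RBV(\R^d;\R^D)$ consists of the maps
$f=(f_1,\dots,f_D)$ with components in $\RBV(\R^d)$, and
$\norm{f}=\sum_m\norm{f_m}$.

We use the classical inversion formula in the following form; see
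\cite{Helgason,Solmon}.

\begin{proposition}[Radon inversion]\label{prop:inversion}
Let $\psi\in\Sch(Z)$ be even. Then $(1+\norm{x}_2)\,Q\psi(x)$ is integrable, and
$Q\psi$ is the unique $\phi\in L^1(\R^d)$ such that, for every $w\in\Sph$,
$\Rad\phi(w,\cdot)=\partial_t^2\psi(w,\cdot)$ almost everywhere.
\end{proposition}

A proof is given in Appendix~\ref{app:inversion}. The first assertion says that
the integrals in \eqref{eq:RTV} exist. The second, with Fubini's theorem, gives
\[
  \int_{\R^d}h(w^\T x)\,Q\psi(x)\dd x=\int_\R h(t)\,\partial_t^2\psi(w,t)\dd t
\]
for $h$ of at most linear growth. Integrating by parts, the right side is $0$
for affine $h$ and $\psi(w,b)$ for $h(t)=\rho(t-b)$. Thus, as in
\cite[Example~1]{OWSS},
\begin{equation}\label{eq:neuron}
  \RTV(q)=0\ \text{ for affine } q,\qquad \RTV(r_{w,b})\le1 .
\end{equation}

\subsection{The sampling inequality}

\begin{lemma}\label{lem:sampling}
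Every $f\in\RBV(\R^d)$ has a continuous representative. If a finite sum
$\nu(h)=\sum_i\beta_i\,h(p_i)$, with $\beta_i\in\R$ and $p_i\in\R^d$, vanishes
for all affine $h$, then
\begin{equation}\label{eq:sampling}
  |\nu(f)|\le\RTV(f)\,\sup_{(w,b)\in Z}|\nu(r_{w,b})| .
\end{equation}
\end{lemma}

\begin{proof}
Denote the supremum by $M$. Let $\eta_\varepsilon$, $0<\varepsilon\le1$, be the
standard nonnegative, even, compactly supported mollifier, and put
$f_\varepsilon=f*\eta_\varepsilon$. Define
\[
  \phi=\sum_i\beta_i\,\eta_\varepsilon(\cdot-p_i),\qquad
  \psi(w,b)=\int_{\R^d} r_{w,b}\,\phi\dd x
           =\int_0^\infty t\,\Rad\phi(w,b+t)\dd t .
\]
Since $\Rad\phi\in C_c^\infty(Z)$, the last expression shows that $\psi$ is
smooth and $\partial_b^2\psi=\Rad\phi$.

For continuous $h$ we have
$\int h\phi\dd x=\int\nu(h(\cdot+y))\,\eta_\varepsilon(y)\dd y$. Translates of
neurons are neurons, so $\norm{\psi}_\infty\le M$. Translates of affine
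functions are affine, so $\phi$ is orthogonal to affine functions. It follows
that $\psi$ is even, because $r_{w,b}-r_{-w,-b}$ is affine. It also follows that
$\psi$ has compact support, because $r_{w,b}$ is affine on the ball
$\norm{x}_2\le|b|$, which contains the support of $\phi$ when $|b|$ is large.
Proposition~\ref{prop:inversion} therefore gives $Q\psi=\phi$, and
\eqref{eq:RTV} gives
\begin{equation}\label{eq:mollified}
  |\nu(f_\varepsilon)|=\Big|\int f\phi\dd x\Big|
  =\Big|\int f\,Q\psi\dd x\Big|\le\RTV(f)\,M .
\end{equation}

To obtain continuity, fix $x,x'\in\R^d$ and apply \eqref{eq:mollified} to the
functional
\[
  h\mapsto h(x)-h(x')-\sum_{j=1}^d e_j^\T(x-x')\,\big(h(e_j)-h(0)\big).
\]
It vanishes on affine functions, and its $M$ is at most $2\norm{x-x'}_1$ since
neurons are $1$-Lipschitz. The numbers $f_\varepsilon(0)$ and
$f_\varepsilon(e_j)$ are bounded in $\varepsilon$ by the growth condition on
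$f$. So the $f_\varepsilon$ share a Lipschitz constant. They converge to $f$
almost everywhere, hence they converge everywhere, to a Lipschitz representative
of $f$. Letting $\varepsilon\to0$ in \eqref{eq:mollified} proves
\eqref{eq:sampling}.
\end{proof}

\subsection{Single-hidden layer networks with prescribed samples}
\label{sec:shallow}

Let
\[
  Ph(x)=h(0)+\sum_{j=1}^d\big(h(e_j)-h(0)\big)\,e_j^\T x
\]
be the affine function that agrees with $h$ at $0,e_1,\dots,e_d$. The set $\A_d$
of \emph{atoms} consists of the functions
\[
  0,\qquad \pm1,\qquad \pm e_j^\T x\quad(1\le j\le d),\qquad
  \pm(r_{w,b}-Pr_{w,b})\quad((w,b)\in Z).
\]
By \eqref{eq:norm} and \eqref{eq:neuron}, every atom has norm at most $1$.

The set $\A_d$ is compact in the metrizable topology of locally uniform
convergence. Indeed, $r_{w,b}-Pr_{w,b}$ depends continuously on $(w,b)$. When
$|b|\ge1$ it vanishes on the ball $\norm{x}_2\le|b|$, because that ball contains
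$0,e_1,\dots,e_d$ and $r_{w,b}$ is affine there. So it tends to the atom $0$ as
$|b|\to\infty$, uniformly in $w$.

\begin{lemma}\label{lem:compress}
Let $f\in\RBV(\R^d)$ and let $z_1,\dots,z_N\in\R^d$, not necessarily distinct.
There are atoms $a_1,\dots,a_N\in\A_d$ and numbers $\alpha_1,\dots,\alpha_N\ge0$
such that
\[
  \sum_{k=1}^N\alpha_k\le\norm{f}
  \qquad\text{and}\qquad
  \sum_{k=1}^N\alpha_k\,a_k(z_n)=f(z_n),\quad n=1,\dots,N .
\]
\end{lemma}

\begin{proof}
Write $Sh=(h(z_1),\dots,h(z_N))$. Let $B\subset\R^N$ be the convex set of all
finite sums $\sum_k\alpha_kSa_k$ with $a_k\in\A_d$, $\alpha_k\ge0$, and
$\sum_k\alpha_k\le\norm{f}$.

Carath\'eodory's argument shows that $N$ terms always suffice. Given more terms,
take a nontrivial relation $\sum_k\kappa_kSa_k=0$, with its sign chosen so that
$\sum_k\kappa_k\ge0$. Replace each $\alpha_k$ by $\alpha_k-\tau\kappa_k$, where
$\tau=\min\{\alpha_k/\kappa_k:\kappa_k>0\}$. This preserves the vector and the
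constraints, and removes a term. In particular $B$ is a continuous image of the
product of a simplex with $\A_d^N$, so $B$ is compact.

It remains to show that $Sf\in B$. Fix $u\in\R^N$ and put
$M=\max_{a\in\A_d}u^\T Sa$. Since $\A_d=-\A_d$, we have $|u^\T Sa|\le M$ for
every atom. The functional $\nu(h)=u^\T S(h-Ph)$ is a finite combination of
point evaluations, vanishes on affine functions, and is bounded by $M$ on
neurons. By Lemma~\ref{lem:sampling} and the formula for $Pf$,
\[
  u^\T Sf=\nu(f)+u^\T SPf
  \le M\,\RTV(f)+M\Big(|f(0)|+\sum_{j=1}^d|f(e_j)-f(0)|\Big).
\]
The right side equals $M\norm{f}=\max_{y\in B}u^\T y$. Hence no hyperplane
strictly separates $Sf$ from the compact convex set $B$, and $Sf\in B$.
\end{proof}

\section{The Representer Theorem for Deep ReLU Networks}\label{sec:deep}

\begin{theorem}[Parhi and Nowak {\cite[Theorem~3.2]{PN22}}]\label{thm:main}
Let $L,N,d_0,\dots,d_L$ be positive integers, let $\lambda>0$, and let
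$(x_n,y_n)\in\R^{d_0}\times\R^{d_L}$ for $n=1,\dots,N$. Let
$\Loss:\R^{d_L}\times\R^{d_L}\to[0,\infty]$ be lower semicontinuous. Among all
tuples $f=(f^{(1)},\dots,f^{(L)})$ with
$f^{(\ell)}\in\RBV(\R^{d_{\ell-1}};\R^{d_\ell})$, the objective
\begin{equation}\label{eq:objective}
  \J(f)=\sum_{n=1}^N\Loss\big(y_n,\,f^{(L)}\circ\dots\circ f^{(1)}(x_n)\big)
  +\lambda\sum_{\ell=1}^L\norm{f^{(\ell)}}
\end{equation}
has a minimizer $s$ whose layers are
\begin{equation}\label{eq:layer}
  s^{(\ell)}(x)=V^{(\ell)}\rho\big(W^{(\ell)}x-b^{(\ell)}\big)
  +C^{(\ell)}x+c_0^{(\ell)} .
\end{equation}
Here $\rho$ acts on each coordinate,
$V^{(\ell)}\in\R^{d_\ell\times K^{(\ell)}}$,
$W^{(\ell)}\in\R^{K^{(\ell)}\times d_{\ell-1}}$,
$b^{(\ell)}\in\R^{K^{(\ell)}}$,
$C^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$,
$c_0^{(\ell)}\in\R^{d_\ell}$, and $K^{(\ell)}\le Nd_\ell$.
\end{theorem}

\begin{remark}
Allowing the value $+\infty$ includes the interpolation problem, whenever it is
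feasible: take $\Loss(y,y')=0$ if $y=y'$ and $+\infty$ otherwise.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ range over the arrays of pairs
$(\alpha_{\ell mk},a_{\ell mk})\in[0,\infty)\times\A_{d_{\ell-1}}$ indexed by
$1\le\ell\le L$, $1\le m\le d_\ell$, and $1\le k\le N$. Define layers and a cost
by
\begin{gather*}
  s_\theta^{(\ell)}
  =\Big(\sum_{k=1}^N\alpha_{\ell mk}\,a_{\ell mk}\Big)_{m=1}^{d_\ell},\\
  F(\theta)=\sum_{n=1}^N
  \Loss\big(y_n,\,s_\theta^{(L)}\circ\dots\circ s_\theta^{(1)}(x_n)\big)
  +\lambda\sum_{\ell,m,k}\alpha_{\ell mk}.
\end{gather*}
An atom is an affine function plus at most one signed neuron, so
$s_\theta^{(\ell)}$ has the form \eqref{eq:layer} with $K^{(\ell)}\le Nd_\ell$.
Atoms have norm at most $1$, so $\J(s_\theta)\le F(\theta)$.

\emph{Every competitor $f$ admits a $\theta$ with $F(\theta)\le\J(f)$.} Put
$z_n^{(0)}=x_n$ and $z_n^{(\ell)}=f^{(\ell)}(z_n^{(\ell-1)})$. Apply
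Lemma~\ref{lem:compress} to each component of each $f^{(\ell)}$ at the points
$z_1^{(\ell-1)},\dots,z_N^{(\ell-1)}$. The resulting $\theta$ satisfies
$s_\theta^{(\ell)}(z_n^{(\ell-1)})=z_n^{(\ell)}$ and
$\sum_{m,k}\alpha_{\ell mk}\le\norm{f^{(\ell)}}$ for all $\ell$ and $n$. Thus
the loss is unchanged and the penalty is no larger.

\emph{The function $F$ has a minimizer $\theta^*$.} This is trivial if
$F\equiv\infty$. Otherwise the coefficients stay bounded along a minimizing
sequence, since $\Loss\ge0$ and $\lambda>0$. Along a subsequence, the finitely
many coefficients and atoms converge to those of some $\theta^*$. Each layer
then converges locally uniformly to a continuous limit. By induction on $\ell$,
the vectors $s_\theta^{(\ell)}\circ\dots\circ s_\theta^{(1)}(x_n)$ converge to
those of $\theta^*$. Lower semicontinuity of $\Loss$ gives $F(\theta^*)=\inf F$.

Consequently $\J(s_{\theta^*})\le F(\theta^*)\le\J(f)$ for every $f$.
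\end{proof}

\begin{remark}
The penalty in \eqref{eq:objective} may be replaced by
$G(\norm{f^{(1)}},\dots,\norm{f^{(L)}})$ for any lower semicontinuous
$G:[0,\infty)^L\to\R$ that is nondecreasing in each variable and has bounded
sublevel sets. The proof is the same, with $G$ evaluated at the sums
$\sum_{m,k}\alpha_{\ell mk}$ in the definition of $F$. This includes the
alternative regularizers of \cite[Section~3]{PN22}.
\end{remark}

\section{An Application to Deep Network Training}\label{sec:training}

The reduction to a training problem in \cite[Corollary~4.2]{PN22} also follows.
Consider a layer $s(x)=V\rho(Wx-b)+Cx+c_0$. Let $v_k$ be the columns of $V$ and
$w_k$ the rows of $W$, and assign to these parameters the cost
\[
  \Omega=\sum_k\norm{v_k}_1\norm{w_k}_2
  +\sum_m\Big(|s_m(0)|+\sum_j|s_m(e_j)-s_m(0)|\Big).
\]

\begin{corollary}
Fix widths $K^{(\ell)}\ge Nd_\ell$. Restrict \eqref{eq:objective} to networks of
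the form \eqref{eq:layer}, and replace the norm of each layer by its cost
$\Omega$. This training problem has a global minimizer, and each of its global
minimizers defines a minimizer of $\J$.
\end{corollary}

\begin{proof}
By \eqref{eq:neuron} and the homogeneity of $\rho$, every layer satisfies
$\norm{s}\le\Omega$. So the training objective dominates $\J$. Conversely,
realize $s_{\theta^*}^{(\ell)}$ with one hidden unit for each atom
$\pm(r_{w,b}-Pr_{w,b})$, and set the unused weights to zero. These atoms vanish
at $0$ and at every $e_j$, so $\Omega\le\sum_{m,k}\alpha^*_{\ell mk}$. The
training objective of this network is thus at most $F(\theta^*)=\min\J$.
\end{proof}

\section{Conclusion}

The representer theorem for deep ReLU networks depends on two properties of the
Radon-domain seminorm: the upper bound \eqref{eq:neuron} and the sampling
inequality \eqref{eq:sampling}. Both come from the classical inversion formula.
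Once they are known, the width bound is a count of linearly independent vectors
in $\R^N$, and depth enters only through the continuity of composition. The
Banach space theory of $\RBV(\R^d)$ is of interest in its own right, but this
theorem does not require it.

\appendix

\section{Proof of Proposition~\ref{prop:inversion}}\label{app:inversion}

\begin{proof}
We use the convention $\widehat\phi(\xi)=\int\phi(x)e^{-i\xi^\T x}\dd x$, and
write $\widehat\psi(w,\omega)$ for the Fourier transform of $\psi$ in $t$.
Because $\psi$ is even, the formula
$m(\omega w)=-\omega^2\,\widehat\psi(w,\omega)$ defines a continuous integrable
function $m$ on $\R^d$. The map $(w,\omega)\mapsto\omega w$ covers
$\R^d\setminus\{0\}$ twice, so polar coordinates give
\[
  Q\psi(x)=\frac{1}{2(2\pi)^d}\int_{\Sph}\int_\R
  m(\omega w)\,e^{i\omega w^\T x}\,|\omega|^{d-1}\dd\omega\dd\sigma(w)
  =\frac1{(2\pi)^d}\int_{\R^d}m(\xi)\,e^{i\xi^\T x}\dd\xi .
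\]

For integrability, choose a nonnegative radial
$\chi\in C_c^\infty(\R^d\setminus\{0\})$ with
$\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. The functions
\[
  \chi(\xi)\,m(2^j\xi)
  =-4^j\chi(\xi)\,\norm{\xi}_2^2\;
  \widehat\psi\big(\xi/\norm{\xi}_2,\,2^j\norm{\xi}_2\big)
\]
are supported in a fixed annulus, and their derivatives of each fixed order are
$O(4^{-|j|})$. For $j\le0$ this is due to the factor $4^j$, and for $j>0$ to the
rapid decay of $\widehat\psi$ and its derivatives. Their inverse Fourier
transforms $\phi_j$ therefore satisfy
$|\phi_j(x)|\le C\,4^{-|j|}(1+\norm{x}_2)^{-d-2}$. Hence
\begin{equation}\label{eq:dyadic}
  Q\psi(x)=\sum_{j\in\mathbb Z}2^{jd}\phi_j(2^jx),\qquad
  \int(1+\norm{x}_2)\,\big|2^{jd}\phi_j(2^jx)\big|\dd x=O(2^{-|j|}),
\end{equation}
which proves the first assertion.

For $\phi\in L^1(\R^d)$, Fubini's theorem shows that $\Rad\phi(w,\cdot)$ has
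Fourier transform $\omega\mapsto\widehat\phi(\omega w)$. The condition
$\Rad\phi=\partial_t^2\psi$ is thus equivalent to $\widehat\phi=m$, that is, to
$\phi=Q\psi$.
\end{proof}

\begin{remark}
Some treatments of the distributional Radon transform test only against Lizorkin
functions~\cite{BDRV23}, or against Radon transforms of Schwartz
functions~\cite{U23}. Neither restriction changes \eqref{eq:RTV}. Indeed, define
$\psi_J$ by
$\widehat\psi_J(w,\omega)=\widehat\psi(w,\omega)\sum_{|j|\le J}\chi(2^{-j}\omega w)$.
This function is even and its transform vanishes near $\omega=0$, so it lies in
both classes. As $J\to\infty$, we have $\psi_J\to\psi$ uniformly by dominated
convergence, and $\int f\,Q\psi_J\dd x\to\int f\,Q\psi\dd x$ by
\eqref{eq:dyadic}.
\end{remark}

\end{document}
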